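# Round-Optimal $k$-Core Decomposition under Local Edge Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Mundra, Papamanthou, Shun and Liu compute $(2+\eta)$-approximate core numbers under local edge differential privacy (LEDP) with additive error $O(\log D_{\max}\log^2 n/\varepsilon)$ in $O(\log n\log D_{\max})$ rounds, where $D_{\max}$ is the maximum degree. The best known error is $O(\log n/\varepsilon)$. It has so far required $O(\log^2 n)$ rounds and a more permissive, transcript-based definition of privacy.

We obtain error $O(\log n/\varepsilon)$ in $O(\log n)$ rounds under the stricter definition of Mundra et al., and we prove that this number of rounds is optimal. More generally, for approximation factors $\phi$ from $2+\eta$ up to a small power of $n$, the round complexity at this error is $\Theta(\log n/\log\phi)$, both for core numbers and for low out-degree orderings. Under the transcript-based definition, the lower bound loses at most a factor of $O(\log\log n)$.

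## 1 Introduction

The core number of a node is the largest $k$ such that the node lies in a subgraph of minimum degree $k$. Core numbers locate the dense parts of a network. The closely related low out-degree orderings are a standard first step in subgraph counting.

In the LEDP model, each node keeps its adjacency list to itself and publishes randomized messages over several rounds. Every round requires another response from the participants, so the number of rounds is a central cost alongside accuracy.

Two definitions of privacy are in use. Mundra et al. [1] charge each message its own privacy parameter and bound the sum of the charges. We call this *LEDP*. The more permissive definition of [2] asks only that the whole transcript be private. We call this *transcript-LEDP*. It admits the sparse vector technique, on which the most accurate known algorithms rely [3, 5].

We improve the $k$-core theorem of [1] to optimal error and an optimal number of rounds. Our contributions are as follows.

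- **An algorithm.** For every $\phi\ge 2+\eta$, we give an $\varepsilon$-LEDP algorithm with approximation factor $\phi$, additive error $O(\log n/\varepsilon)$, and $O(\log n/\log\phi)$ rounds (Theorem 3.6). It also returns an ordering in which the out-degree of every node is at most that node's core estimate.
- **A matching lower bound.** Every $\varepsilon$-LEDP protocol with this accuracy needs $\Omega(\log n/\log\phi)$ rounds, even if it chooses its privacy parameters adaptively (Theorem 4.6(a)). This holds whenever $\phi$ and $1/\varepsilon$ are at most a small power of $n$.
- **A lower bound for transcript-LEDP.** With polylogarithmic factor and additive error $\mathrm{polylog}(n)/\varepsilon$, every transcript-LEDP protocol needs $\Omega(\log n/\log\log n)$ rounds (Theorem 4.6(b)).

| Work | Factor | Additive error | Rounds |
|---|---|---|---|
| Dhulipala et al. [2] | $2+\eta$ | $O(\log^3 n/\varepsilon)$ | $O(\log^2 n)$ |
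| Low-round version of [2] | $2+\eta$ | $\mathrm{polylog}(n)/\varepsilon$ | $O(\log n)$ |
| Mundra et al. [1] | $2+\eta$ | $O(\log D_{\max}\log^2 n/\varepsilon)$ | $O(\log n\log D_{\max})$ |
| [3, 5] (transcript-LEDP) | $2+\eta$ | $O(\log n/\varepsilon)$ | $O(\log^2 n)$ |
| **This work** | $2+\eta$ | $O(\log n/\varepsilon)$ | $\Theta(\log n)$ |
| **This work** | $\phi\ge2+\eta$ | $O(\log n/\varepsilon)$ | $\Theta(\log n/\log\phi)$ |

*Table 1: Bounds for locally private core decomposition, for constant $\eta>0$.*

### 1.1 Related Work

Private core decomposition was introduced by Dhulipala et al. [2]. Mundra et al. [1] refined their level data structure with degree thresholds and used the resulting ordering to count triangles. Dhulipala, Li and Liu [3] and Henzinger, Sricharan and Zhu [4] removed the multiplicative error, using up to linearly many rounds; see also their joint paper [5]. The authors of [4] proved a logarithmic lower bound on the additive error, and an $\Omega(\sqrt n)$ bound for one-round protocols without multiplicative error. We know of no earlier superconstant round lower bound for the problem. Chen and Peng [6] recently showed that interaction also helps in locally private subgraph counting.

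Without privacy, peeling at all geometrically spaced thresholds in parallel gives factor $2+\eta$ in $O(\log n)$ rounds [7, 8]. We start from that scheme. Chan, Sozio and Sun [9] studied the trade-off between rounds and approximation when nodes communicate only with their neighbors. Our hard distribution is a random analogue of the trees used for lower bounds in that setting. Locality arguments do not apply to LEDP, however: the coordinator sees all messages, and without privacy one round would suffice.

Our algorithm raises the precision of a test only when needed, an idea familiar from noisy computation [10] and accuracy-first privacy [11]. The lower bound uses the cavity method [12] and Chatterjee's exchangeable-pair approach to concentration [13]. Joseph et al. [14] studied the difference between the two kinds of privacy accounting for tabular data.

## 2 Preliminaries

Graphs are simple and undirected, on a public node set $V$ of size $n$. We write $N(v)$ for the neighborhood of $v$ and set $N[v]=N(v)\cup\{v\}$. Throughout, $\varepsilon\in(0,1]$.

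**Definition 2.1 (Local Randomizer).** An $\varepsilon$-local randomizer for $v$ is a randomized map $R$ from subsets of $V\setminus\{v\}$ to finite strings such that $R(y\mid a)\le e^{\varepsilon}R(y\mid a')$ for all $y$ whenever $a$ and $a'$ differ in one element.

In round $t$ of a protocol, the coordinator assigns each node $v$ an $\varepsilon_{t,v}$-local randomizer $R_{t,v}$. The assignment may depend on the public transcript $\pi_{t-1}$ of earlier assignments and messages. Each node then publishes $y_{t,v}\sim R_{t,v}(\cdot\mid N(v))$, using fresh coins. A silent node sends a constant and has $\varepsilon_{t,v}=0$. The coordinator computes the output from the final transcript.

**Definition 2.2 (LEDP [1, Definition 2.4]).** A protocol is $\varepsilon$-LEDP if $\sum_t(\varepsilon_{t,u}+\varepsilon_{t,v})\le\varepsilon$ for all $u\ne v$ on every possible transcript.

The condition is stated for edges in [1]. The two forms agree, because a transcript that is possible on one graph is also possible on the complete graph.

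**Definition 2.3 (Transcript-LEDP [2]).** A protocol is $\varepsilon$-transcript-LEDP if adding or deleting one edge changes the probability of any transcript by a factor of at most $e^\varepsilon$.

LEDP implies transcript-LEDP. Under Definition 2.3 we also allow nodes to keep secret state. In that case $R_{t,v}(\cdot\mid a)$ denotes the conditional law of the next message of $v$, given its neighborhood $a$ and the transcript so far. The messages of a round remain independent given the graph and the earlier transcript.

### 2.1 Privacy Tools

A function of a neighborhood has *sensitivity* 1 if changing one neighbor changes its value by at most 1. The Laplace distribution $\mathrm{Lap}(s)$ has density $e^{-|x|/s}/(2s)$.

**Lemma 2.4 (Laplace Mechanism [15]).** If $f$ has sensitivity 1, then publishing a function of $f(a)+\mathrm{Lap}(1/\varepsilon')$ is an $\varepsilon'$-local randomizer.

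**Lemma 2.5 (Exponential Mechanism [16]).** If $q(t,\cdot)$ has sensitivity 1 for every $t$ in a finite set, then publishing $t$ with probability proportional to $e^{\varepsilon' q(t,a)}$ is a $2\varepsilon'$-local randomizer.

Several randomizers run by a node in the same round form one randomizer, whose parameter is the sum of theirs.

### 2.2 Problem Definitions

Let $\mathrm{core}(v)$ be the core number of $v$, and let $d=\max_v\mathrm{core}(v)$ be the degeneracy. Given an ordering of $V$, let $\mathrm{out}(v)$ be the number of neighbors of $v$ that come after it.

**Definition 2.6 (Approximation [2]).** Estimates $\hat k$ are $(\phi,\zeta)$-approximate core numbers if
$$\mathrm{core}(v)-\zeta\le\hat k(v)\le\phi\,\mathrm{core}(v)+\zeta\quad\text{for all }v.$$
An ordering is a $(\phi,\zeta)$-approximate low out-degree ordering if $\mathrm{out}(v)\le\phi d+\zeta$ for all $v$.

Repeatedly deleting a node of minimum degree gives the *peeling order*. Core numbers are nondecreasing along this order, and each $v$ has at most $\mathrm{core}(v)$ later neighbors [17].

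For core numbers, additive error $\Omega(\min\{n,\log n/\varepsilon\})$ is necessary for every $\phi$, by a standard packing argument (compare [4]). Let $s=\lfloor2\zeta\rfloor+1$, and take a clique on $s+1$ nodes together with $n-s-1$ isolated nodes. Joining one isolated node to $s$ clique nodes gives $n-s-1$ graphs with disjoint sets of correct outputs. Success probability $2/3$ therefore forces $\frac23(n-s-1)e^{-\varepsilon s}\le1$.

## 3 Round-Optimal $k$-Core Decomposition Algorithm

Splitting the privacy budget evenly over $\Theta(\log n)$ rounds gives noise of scale $\log n/\varepsilon$ in each degree test. If every test must be correct with high probability, the error becomes $\log^2n/\varepsilon$.

We instead allow tests to fail with small constant probability, and we make removal reversible. A node that appears to have low degree drops out, but it tests again in the next round at twice the privacy cost. False removals are then corrected cheaply, while true removals quickly become permanent. One accurate final round converts this noisy history into an ordering.

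### 3.1 Algorithm Description

Fix constants $\eta\in(0,1]$ and $c\ge1$, and let $2+\eta\le\phi\le n$. Set
$$\psi=\frac{\eta}{40},\qquad \lambda=\frac\phi2,\qquad p=\frac{\psi}{4\phi},\qquad L=\Big\lceil\frac{2(c+3)\ln n}{\ln\lambda}\Big\rceil,\qquad k_0=\frac{16L\ln(1/p)}{\psi^2\varepsilon}.$$
The thresholds are $k_j=(1+\psi)^jk_0$ for $0\le j\le J$, where $J$ is the least index with $k_J\ge n$.

**Algorithm 1: Reversible peeling at threshold $k$.**

Set $\varepsilon_k=\ln(1/p)/(\psi k)$ and $S_0=V$. Give each node the *stake* $w_v(1)=1$. In rounds $t=1,\dots,L$:

1. Each node $v$ computes $m_v(t)=\min_{0\le s<t}|N(v)\cap S_s|$.
2. If $w_v(1)+\dots+w_v(t)>5L$, then $v$ is *retired* and publishes 0. Otherwise it draws $X\sim\mathrm{Lap}\big(1/(w_v(t)\varepsilon_k)\big)$, and publishes 1 if $m_v(t)+X>k$ and 0 if not.
3. Let $S_t$ be the set of nodes that published 1. Set $w_v(t+1)=1$ if $v\in S_t$, and $w_v(t+1)=2w_v(t)$ otherwise.

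In round $L+1$, each node sets $m_v(0)=+\infty$, $m_v(L+1)=-\infty$, and
$$q_v(t)=\min\{m_v(t)-(1+2\psi)k,\ (1+2\psi)k-m_v(t+1)\}.$$
It publishes $\tau_v\in\{0,\dots,L\}$, choosing $t$ with probability proportional to $\exp(L\varepsilon_kq_v(t))$. We say that $v$ *survives* if $\tau_v=L$.

**Algorithm 2: Core decomposition and ordering (coordinator).**

1. Run Algorithm 1 for $k_0,\dots,k_J$ in parallel.
2. Let $j(v)$ be the least index at which $v$ does not survive, or $J$ if there is none.
3. Output $\hat k(v)=(1+5\psi)k_{j(v)}$.
4. Order the nodes by increasing $j(v)$, then by their value $\tau_v$ at threshold $k_{j(v)}$, then by identifier.

### 3.2 Theoretical Analysis

**Memory and Communication Cost.** Both $J$ and $L$ are $O(\log n)$. Each node therefore publishes $O(\log^2n)$ bits, and the total work is $O((n+|E|)\log^2n)$ arithmetic and sampling operations. Stakes and retirement are functions of the public transcript, so nodes need no secret state.

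**Privacy Guarantees.** Larger thresholds tolerate more noise, so the costs of the parallel runs form a geometric series.

**Theorem 3.1.** *Algorithm 2 is $\varepsilon$-LEDP.*

*Proof.* Given the public sets, $m_v(1),\dots,m_v(L)$ and all the scores $q_v(t)$ have sensitivity 1. At threshold $k$, the bits of a node cost at most $5L\varepsilon_k$ in total, by Lemma 2.4 and the retirement rule. Its last message costs $2L\varepsilon_k$ by Lemma 2.5. On every transcript, each node thus spends at most
$$\sum_{j\ge0}7L\varepsilon_{k_j}=\frac{7(1+\psi)L\ln(1/p)}{\psi^2k_0}\le\frac\varepsilon2.\qquad\square$$

**Approximation Guarantees.** Fix a threshold $k\ge k_0$. Call $v$ *heavy* in round $t$ if $m_v(t)\ge(1+\psi)k$, and *light* if $m_v(t)\le(1-\psi)k$. Both properties are determined before round $t$. Since $m_v$ is nonincreasing, a heavy node was heavy in all earlier rounds, and a light node stays light.

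Conditioned on the past, the Laplace tail gives
$$\begin{aligned}\Pr[v\notin S_t]&\le p^{w_v(t)}&&\text{if $v$ is heavy and not retired},\\ \Pr[v\in S_t]&\le p^{w_v(t)}&&\text{if $v$ is light}.\end{aligned}\tag{1}$$

**Lemma 3.2.** *With probability at least $1-np^L$, no node is both heavy and retired in any round.*

*Proof.* Let $F_v$ be the sum of $w_v(t)$ over the rounds in which $v$ is heavy, is not retired, and publishes 0. By (1), each round multiplies the running value of $p^{-F_v}$ by a factor of conditional expectation at most 2. Hence $\mathbb E[p^{-F_v}]\le2^L$, and
$$\Pr[F_v\ge2L]\le2^Lp^{2L}\le p^L.$$

Suppose $F_v<2L$ and $v$ is heavy in the first round $t$ in which it is retired. Every earlier zero of $v$ counts towards $F_v$. So $\sum_{s\le t}w_v(s)\le t+2F_v<5L$, a contradiction. A union bound over the nodes finishes the proof. $\square$

**Lemma 3.3.** *With probability at least $1-n(L+1)p^L$, every node satisfies*
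$$m_v(\tau_v)\ge(1+\psi)k\quad\text{and}\quad m_v(\tau_v+1)\le(1+3\psi)k.$$

*Proof.* The last $t$ with $m_v(t)\ge(1+2\psi)k$ has $q_v(t)\ge0$. So any value with score below $-\psi k$ is chosen with probability at most $e^{-L\varepsilon_k\psi k}=p^L$. $\square$

**Lemma 3.4.** *With probability at least $1-2n(L+1)p^L$, the conclusions of Lemmas 3.2 and 3.3 hold, and every node $v$ that does not survive satisfies*
$$|\{u\in N(v):\tau_u\ge\tau_v\}|\le(1+5\psi)k\qquad\text{and}\qquad\mathrm{core}(v)\le(1+5\psi)k.$$

*Proof.* Fix a node $v$ and a round $s\le L$, and condition on the past. Let $H$ be the set of neighbors of $v$ that are heavy and not retired in round $s$. They publish 0 independently, each with probability at most $p$. If $|H|\ge k$, then the probability that at least $i=\lceil\psi|H|\rceil$ of them do so is at most
$$\binom{|H|}{i}p^i\le(ep/\psi)^i\le e^{-\psi k}\le p^L.$$
Exclude these $nL$ events and the failure events of the two preceding lemmas.

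Now let $\tau_v<L$. By Lemma 3.3, some $s\le\tau_v$ has $|N(v)\cap S_s|\le(1+3\psi)k$. If $s=0$, this bounds the degree of $v$. Otherwise, every neighbor $u$ with $\tau_u\ge\tau_v$ is heavy in round $s$ by Lemma 3.3, and is not retired by Lemma 3.2. The number of such neighbors is therefore at most
$$\max\Big\{k,\ \frac{(1+3\psi)k}{1-\psi}\Big\}\le(1+5\psi)k.$$

Finally, take a subgraph of minimum degree $\mathrm{core}(v)$ that contains $v$. Its node with the smallest $\tau$ does not survive. Applying the first bound to that node gives the second. $\square$

It remains to show that nodes of small core number disappear quickly, even though removed nodes can return.

**Lemma 3.5.** *Let $k'=(1-\psi)k/(1+\lambda)$. With probability at least $1-n\lambda^{-L/2}$, every node with $\mathrm{core}(v)\le k'$ is light in round $L$.*

*Proof.* Let $U$ be the set of these nodes. It is a prefix of the peeling order. Let $A_0=U$, let $A_t$ be the set of nodes of $U$ that are not light in round $t$, and put $a_t=\mathbb E|A_t|$.

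Count the pairs $(v,u)$ with $v\in A_{t+1}$ and $u\in N(v)\cap S_t$. There are at least $(1+\lambda)k'|A_{t+1}|$ of them. At most $k'|A_{t+1}|$ have $u$ after $v$ in the peeling order. In the others, $u\in S_t\cap U$ and $v$ is a later neighbor of $u$, so they number at most $k'|S_t\cap U|$. Thus
$$|A_{t+1}|\le|S_t\cap U|/\lambda.\tag{2}$$

A node of $U$ that first becomes light in round $t-i+1$, where $1\le i\le t$, belongs to $A_{t-i}$. Condition on the history before that round. Fix a pattern for the node's next $i$ bits that ends in 1. A 1 immediately preceded by $z$ zeros of the pattern is published at stake at least $2^z\ge z+1$. By (1), the pattern therefore has probability at most $p^i$. Summing over patterns and nodes gives
$$\mathbb E|S_t\cap U|\le\sum_{i=0}^t(2p)^ia_{t-i}.\tag{3}$$

Let $\mu=\lambda^{-1/2}$. Since $\mu\ge1/\phi$ and $1-\mu\ge\eta/6$, we have $2p\le\mu(1-\mu)$. If $a_s\le n\mu^s$ for all $s\le t$, then (2) and (3) give
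$$a_{t+1}\le\frac{n\mu^{t+2}}{1-2p/\mu}\le n\mu^{t+1}.$$
So $a_L\le n\mu^L$, and Markov's inequality completes the proof. $\square$

**Theorem 3.6.** *Fix constants $\eta\in(0,1]$ and $c\ge1$. For $2+\eta\le\phi\le n$, Algorithm 2 is $\varepsilon$-LEDP and uses $O(\log n/\log\phi)$ rounds. With probability at least $1-n^{-c}$, every node satisfies*
$$\max\{\mathrm{core}(v),\mathrm{out}(v)\}\le\hat k(v)\le\max\{\phi\,\mathrm{core}(v),\zeta\},$$
*where $\zeta=(1+5\psi)k_0=O(\log n/\varepsilon)$. In particular, both the core numbers and the ordering are $(\phi,\zeta)$-approximate.*

*Proof.* Privacy is Theorem 3.1. There are $L+1$ rounds, and $L\ln(1/p)=O(\log n)$ gives the bound on $\zeta$.

If $k_0\ge n$, all estimates equal $\zeta\ge n$ and the claim is immediate. Otherwise $L+1\le n$ and $J+1\le n$. Since $p^L\le\lambda^{-L}\le n^{-2c-6}$, Lemmas 3.4 and 3.5 hold at all thresholds with probability at least $1-n^{-c}$. Assume that they do.

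Survivors are heavy in round $L$, so no node survives at $k_J\ge n$. Hence $v$ does not survive at $k_{j(v)}$. At that threshold, every node $u$ after $v$ in the ordering has $\tau_u\ge\tau_v$: either $j(u)=j(v)$, or $u$ survives there. Lemma 3.4 now bounds both $\mathrm{core}(v)$ and $\mathrm{out}(v)$ by $\hat k(v)$.

If $j(v)=0$, then $\hat k(v)=\zeta$. Otherwise $v$ survives at $k_{j(v)-1}$, and Lemma 3.5 gives $\mathrm{core}(v)>(1-\psi)k_{j(v)-1}/(1+\lambda)$. Therefore
$$\frac{\hat k(v)}{\mathrm{core}(v)}\le\frac{(1+5\psi)(1+\psi)}{1-\psi}\Big(1+\frac\phi2\Big)\le(1+8\psi)\,\frac{4+\eta}{4+2\eta}\,\phi\le\phi.\qquad\square$$

For $\phi=2+\eta$, the algorithm uses $O(\eta^{-1}\log n)$ rounds and has error $O(\eta^{-3}\log(2/\eta)\log n/\varepsilon)$.

## 4 Lower Bound on the Number of Rounds

We use a random layered graph in which all layers except the bottom one have the same expected degree. Peeling exposes one layer per round.

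A protocol could try to do better by amplifying accidental correlations between its messages and the hidden layers. We show that a round in which nodes spend $\varepsilon_t$ on average amplifies these correlations by at most about $1+O(K\varepsilon_t)$, where $K$ is the expected degree. The correlations start polynomially small. When $K=O(\log n/\varepsilon)$, the product of these factors over $o(\log n)$ rounds is $n^{o(1)}$, so they stay small.

The notation of Section 3 is not used in this section.

### 4.1 Description of the Hard Distribution

Let $n$ be large, let $\phi\ge1$, and let $\zeta=\beta\ln n/\varepsilon$, where $\beta\ge1$ and $\phi\zeta\le n^{1/200}$. Let $c_0>0$ be a small absolute constant. We consider a protocol with $r\ge1$ rounds in one of two cases.

- **Case (a).** The protocol is $\varepsilon$-LEDP and $r\le c_0\ln n/\ln(2\phi\beta)$. Put $\Gamma=5\varepsilon$.
- **Case (b).** The protocol is $\varepsilon$-transcript-LEDP and $r\le c_0\ln n/\ln(\phi\beta\ln n)$. Put $\Gamma=3\varepsilon r$.

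Set $\Delta=100\zeta$, $B=40\phi$, $K=(B+1)\Delta$, and $h=r+1$. The *labels* are $0,\dots,h$. For the core number problem we add one more label, $*$. For the ordering problem we omit it.

Nodes receive independent labels $\sigma_v$ with probabilities $\alpha_i$, where $\alpha_{i+1}=\alpha_i/B$ and $\alpha_*=\alpha_h$. Labels are not revealed to anyone. Let $V_i$ be the set of nodes with label $i$. Define
$$\Delta_{i,i+1}=\Delta,\quad\Delta_{i+1,i}=B\Delta\quad(0\le i<h),\qquad\Delta_{h,h}=\Delta,\qquad\Delta_{*,*}=K,$$
and let all other $\Delta_{i,j}$ be zero. The function $\kappa(i,j)=\Delta_{i,j}/(\alpha_jn)$ is symmetric. Given the labels, each pair $uv$ is independently an edge of $G$ with probability
$$\frac{\kappa(\sigma_u,\sigma_v)}{1+\kappa(\sigma_u,\sigma_v)}.$$

Let $\mathcal H_t$ consist of the labels $t,\dots,h$, together with $*$ if it is present. For $1\le t\le r$ and $i\in\mathcal H_t$,
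$$\sum_\ell\Delta_{i,\ell}=K,\qquad\text{and}\qquad\Delta_{i,\ell}=0\ \text{ unless }\ \ell\in\mathcal H_{t-1}.\tag{4}$$

If $c_0$ is small enough, then in both cases
$$K,\quad1/\alpha_h,\quad e^{2r},\quad(1+8K\Gamma/r)^r\quad\text{are all at most }n^{0.01}.\tag{5}$$
The first three bounds follow from $K\le4100\phi\zeta$, from $1/\alpha_h\le3B^{r+1}$, and from the bound on $r$. For the fourth, note that $K\varepsilon=O(\phi\beta\ln n)$. In case (b), its logarithm is $O(r\ln(\phi\beta\ln n))=O(c_0\ln n)$. In case (a), the inequality $\ln(1+x)\le\sqrt x$ bounds its logarithm by
$$O(r\ln(2\phi\beta))+r\ln\Big(1+\frac{\ln n}r\Big)=O(\sqrt{c_0}\,\ln n).$$

By (5), $\bar\kappa:=\max_{i,j}\kappa(i,j)\le n^{-0.98}$. We also fix
$$m=\lceil n^{0.03}\rceil,\qquad q=\lceil n^{0.04}\rceil,\qquad\xi=n^{-1/3},\qquad\theta=n^{-0.3}.$$

### 4.2 Theoretical Analysis

**Consequences of Privacy.** The coordinator's random choices contribute a factor to the probability of a transcript that does not depend on $G$. We may therefore fix its coins without affecting privacy, and average over them at the end. Then
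$$\Pr[\pi_t\mid G]=\prod_vW_v^t(N(v)),\qquad\text{where}\quad W_v^t(a)=\prod_{s\le t}R_{s,v}(y_{s,v}\mid a).$$
By privacy, $W_v^t(a)>0$ for all $a$ on every possible transcript. For $u\ne v$ and $t\ge1$, define
$$\rho_v^t(a,u)=\frac{W_v^t(a\cup\{u\})}{W_v^t(a\setminus\{u\})},\qquad g_{t,v,a}(u)=\rho_v^t(a,u)-\rho_v^{t-1}(a,u),$$
$$\delta_{t,v}=\max_{u,a,b}\ |g_{t,v,a}(u)|\,\rho_u^{t-1}(b,v).$$
Here $a$ and $b$ range over all possible neighborhoods of $v$ and $u$. At time zero, set $\rho_v^0=g_{0,v,a}=\delta_{0,v}=1$. For $t\ge1$, both $g_{t,v,a}$ and $\delta_{t,v}$ are determined by $(\pi_{t-1},y_{t,v})$.

**Lemma 4.1.** *For all $u\ne v$, all $a,b$, all $t\ge1$, and $t'\in\{t-1,t\}$,*
$$e^{-\varepsilon}\le\rho_v^t(a,u)\,\rho_u^{t'}(b,v)\le e^\varepsilon.\tag{6}$$
*Moreover, $\rho_v^t(a,u)/\rho_v^{t-1}(a,u)\in[e^{-2},e^2]$, $\delta_{t,v}\le3\varepsilon$, and $\sum_{t=1}^r\delta_{t,v}\le\Gamma$.*

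*Proof.* Take a graph with $N(v)=a\setminus\{u\}$ and $N(u)=b\setminus\{v\}$. The product in (6) is the factor by which adding the edge $uv$ changes the probability of $\pi_t$ (if $t'=t$) or of $(\pi_{t-1},y_{t,v})$ (if $t'=t-1$). This proves (6).

Both $\rho_v^t\rho_u^{t-1}$ and $\rho_v^{t-1}\rho_u^{t-1}$ thus lie in $[e^{-\varepsilon},e^\varepsilon]$. Dividing and subtracting them gives the next two claims, and hence the last claim in case (b). In case (a),
$$\delta_{t,v}\le e^\varepsilon(e^{\varepsilon_{t,v}}-1)\le5\varepsilon_{t,v},$$
and these parameters sum to at most $\varepsilon$. $\square$

Let $\nu_v^t$ be the conditional law of $(\sigma_v,N(v))$ given $\pi_t$, the other labels $\sigma_{-v}$, and the graph $G-v$. By Bayes' rule,
$$\nu_v^t(i,a)\ \propto\ \alpha_i\,\frac{W_v^t(a)\prod_{u\in a}x_{v,i}^t(u)}{\prod_{u\ne v}(1+\kappa(i,\sigma_u))},\qquad x_{v,i}^t(u)=\kappa(i,\sigma_u)\,\rho_u^t(N(u),v).\tag{7}$$
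By (6), adding a node to $a$ multiplies this weight by at most $3\bar\kappa$. So under $\nu_v^t$, any given node lies in $a$ with probability at most $3\bar\kappa$. We write $\nu_v^t(i)=\sum_a\nu_v^t(i,a)$.

**Concentration.** A message from one node carries information about the neighborhoods of others. The next lemma shows that this dependence is weak.

**Lemma 4.2.** *Fix $t$. For each node $u$, let $f_u(i,a)\in[-3,3]$ be a function determined by $\pi_t$, and set*
$$S=\sum_u\big(f_u(\sigma_u,N(u))-\mathbb E_{\nu_u^t}f_u\big).$$
*Then $\Pr[|S|>n^{0.6}]\le e^{-q}$.*

*Proof.* Resample $(\sigma_u,N(u))$ from $\nu_u^t$, keeping $\pi_t$ fixed. The old and new configurations are exchangeable. Let $X_u$ and $X_u'$ be the old and new values of $f_u$, and let $S_u'$ be the new value of $S$. Let $Q$ consist of $u$ and its old and new neighbors.

We first bound $|S-S_u'|$. The value $f_w(\sigma_w,N(w))$ changes only for $w\in Q$. The law $\nu_u^t$ does not change. For $w\ne u$, both the old and the new $\nu_w^t$ give probability at most $3\bar\kappa|Q|$ to the event $a\cap Q\ne\emptyset$. Outside this event, only one factor in the denominator of (7) changes, and that factor lies in $[1,1+\bar\kappa]$. So $\nu_w^t$ moves by $O(\bar\kappa|Q|)$ in total variation. It follows that
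$$|S-S_u'|=O((1+n\bar\kappa)|Q|).$$
The degree of $u$ is stochastically dominated by $\mathrm{Bin}(n,\bar\kappa)$, and $n\bar\kappa\le q$. Its $L^q$ norm is therefore $O(q)$, and $\|S-S_u'\|_q=O(n^{0.02}q)$.

Following [13], exchangeability and Hölder's inequality give
$$\begin{aligned}\mathbb E S^{2q}&=\sum_u\mathbb E\big[(X_u-X_u')S^{2q-1}\big]\\&=\tfrac12\sum_u\mathbb E\big[(X_u-X_u')\big(S^{2q-1}-(S_u')^{2q-1}\big)\big]\\&\le O(q)\sum_u\mathbb E\big[|S-S_u'|\,S^{2q-2}\big]\\&\le O(q)\sum_u\|S-S_u'\|_q\,\|S\|_{2q}^{2q-2}.\end{aligned}$$
Hence $\|S\|_{2q}^2=O(q^2n^{1.02})=O(n^{1.1})$. Markov's inequality applied to $S^{2q}$ finishes the proof. $\square$

For a node $v$, a set $a\subseteq V\setminus\{v\}$, and a label $\ell$, define
$$T_{v,a}^{s,t}(\ell)=\frac1{\alpha_\ell n}\sum_{u\in V_\ell\setminus N[v]}g_{s,v,a}(u)\,\rho_u^t(N(u),v),$$
$$M_{v,a,u}^t(\ell)=\frac{g_{t+1,v,a}(u)}{\alpha_\ell}\sum_{b\not\ni v}\nu_u^t(\ell,b)\,\rho_u^t(b,v).$$
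Also put $\bar\delta_s=\frac1{\alpha_hn}\sum_{u\in V_h}\delta_{s,u}$.

**Lemma 4.3.** *With probability at least $1-\exp(-n^{0.02})$, the following hold for all nodes $v$, labels $\ell$, and sets $a$ with $|a|\le m$.*

1. *All degrees are at most $m$, and $\big||V_\ell|/(\alpha_\ell n)-1\big|\le\xi$.*
2. *For $0\le s\le t\le r$: $\ \big|T_{v,a}^{s,t}(\ell)-T_{v,a}^{s,\max(s-1,0)}(\ell)\big|\le\xi$.*
3. *For $0\le t<r$: $\ \big|T_{v,a}^{t+1,t}(\ell)-\frac1n\sum_{u\ne v}M_{v,a,u}^t(\ell)\big|\le\xi$.*
4. *For $0\le s\le t\le r$: $\ \frac1{\alpha_hn}\sum_u\delta_{s,u}\,\nu_u^t(h)\le\bar\delta_s+\xi$.*

*Proof.* Note that $\xi\alpha_\ell n\ge n^{0.65}$. By Chernoff bounds, item 1 fails with probability at most $e^{-m}$. For the other items, fix all the indices.

*Item 2.* Condition on $(\sigma,G)$ and, if $s\ge1$, on $(\pi_{s-1},y_{s,v})$. This fixes $g_{s,v,a}$. Reveal the remaining messages one at a time, round by round. A message $y$ from a node $u\notin N[v]$ multiplies the term of $u$ by
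$$\frac{R(y\mid N(u)\cup\{v\})}{R(y\mid N(u))},$$
where $R$ is its current randomizer. This factor has conditional mean 1. The unnormalized sum is thus a martingale with at most $nr$ steps. By Lemma 4.1, each step has size at most $3e^{2r}\le3n^{0.01}$. Azuma's inequality bounds the failure probability by $e^{-q}$.

*Item 3.* Consider the functions $f_v=0$ and
$$f_u(i,b)=\mathbf 1[i=\ell,\ v\notin b]\,g_{t+1,v,a}(u)\,\rho_u^t(b,v)\qquad(u\ne v).$$
They are bounded by 3 and are determined by $\pi_t$ and the single message $y_{t+1,v}$. Suppose first that this message is drawn from $R_{t+1,v}(\cdot\mid\emptyset)$. It is then a function of $\pi_t$ and independent coins. After fixing those coins, Lemma 4.2 bounds the failure probability by $e^{-q}$.

When $\deg v\le m$, Lemma 4.1 gives $R_{t+1,v}(y\mid N(v))\le e^{2m}R_{t+1,v}(y\mid\emptyset)$. So in the real protocol, the probability that item 3 fails and $\deg v\le m$ is at most $e^{2m-q}$.

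*Item 4.* Apply Lemma 4.2 with $f_u(i,b)=\delta_{s,u}\mathbf 1[i=h]$.

There are $e^{O(m\ln n)}$ choices of indices, and $m\ln n=o(q)$. A union bound completes the proof. $\square$

**Indistinguishability of Labels.** For $v\ne w$, consider the following experiment. Keep $\sigma_{-v}$ and $G-v$, give $v$ the label $i$, force the edge $vw$ to be present, redraw the other pairs at $v$, and run the protocol. Let $Z_{vw}^t(i)$ be the probability that this experiment produces $\pi_t$. As in (7),
$$Z_{vw}^t(i)=C\,\frac{\Phi(x_{v,i}^t)}{\prod_{u\ne v,w}(1+\kappa(i,\sigma_u))},\qquad\Phi(x)=\sum_{a\ni w}W_v^t(a)\prod_{u\in a\setminus\{w\}}x(u),\tag{8}$$
where $C>0$ does not depend on $i$.

**Lemma 4.4.** *On the event of Lemma 4.3, all $v\ne w$ and $i\in\mathcal H_r$ satisfy*
$$\Big|\ln\frac{Z_{vw}^r(i)}{Z_{vw}^r(h)}\Big|\le n^{-1/4}.$$

*Proof.* The argument is deterministic, and "item" refers to Lemma 4.3. For $0\le t\le r$, define
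$$D_t=3\theta+4K\sum_{s=1}^t(\bar\delta_s+\xi)D_{s-1},\qquad z_v^t=\theta+2K\sum_{s=1}^t\delta_{s,v}D_{s-1}.$$
Lemma 4.1 and item 1 give $\sum_{s=1}^r\bar\delta_s\le2\Gamma$. By the AM–GM inequality and (5),
$$D_t=3\theta\prod_{s=1}^t\big(1+4K(\bar\delta_s+\xi)\big)\le3\theta e^{4Kr\xi}\Big(1+\frac{8K\Gamma}r\Big)^r\le4n^{-0.29}.$$
Since $\delta_{s,v}\le3$, it follows that $z_v^t\le n^{-1/4}$.

We prove the following two statements by induction on $t$.

- **(I$_t$)**, for $t\le r$: for all $v\ne w$ and $i\in\mathcal H_t$,
$$\big|\ln\big(Z_{vw}^t(i)/Z_{vw}^t(h)\big)\big|\le z_v^t.$$
- **(II$_t$)**, for $t<r$: for all $v$, all $a$ with $|a|\le m$, and all $\ell\in\mathcal H_t$,
$$\big|T_{v,a}^{t+1,t}(\ell)-T_{v,a}^{t+1,t}(h)\big|\le\delta_{t+1,v}D_t+2\xi.$$

Statement (I$_0$) holds because $Z_{vw}^0\equiv1$. The lemma follows from (I$_r$).

*Step 1: (I$_t$) implies (II$_t$).* Write $M_u$ for $M_{v,a,u}^t$. For $v\notin b$ we have $W_u^t(b)\rho_u^t(b,v)=W_u^t(b\cup\{v\})$. Comparing (7) with (8) therefore shows that
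$$M_u(\ell)=C_u\,\frac{Z_{uv}^t(\ell)}{1+\kappa(\ell,\sigma_v)},$$
where $C_u$ does not depend on $\ell$. The definition of $\delta_{t+1,v}$ gives $|M_u(h)|\le\delta_{t+1,v}\nu_u^t(h)/\alpha_h$. Now use (I$_t$) and the inequality $|e^y-1|\le2|y|$ for $|y|\le1$:
$$|M_u(\ell)-M_u(h)|\le2(z_u^t+\bar\kappa)\,\delta_{t+1,v}\,\frac{\nu_u^t(h)}{\alpha_h}.$$
Expanding $z_u^t$ and applying item 4 yields
$$\frac1n\sum_{u\ne v}|M_u(\ell)-M_u(h)|\le\delta_{t+1,v}\Big(2(\theta+\bar\kappa)(\bar\delta_0+\xi)+4K\sum_{s=1}^t(\bar\delta_s+\xi)D_{s-1}\Big).$$
Since $\bar\delta_0\le1+\xi$, the right side is at most $\delta_{t+1,v}D_t$. Item 3 now gives (II$_t$).

*Step 2: for $t\ge1$, statements (II$_0$), …, (II$_{t-1}$) imply (I$_t$).* Let $i\in\mathcal H_t$. By (4) and item 1, the logarithm of the denominator in (8) is
$$\sum_\ell\Delta_{i,\ell}\frac{|V_\ell|}{\alpha_\ell n}+O(\bar\kappa+n\bar\kappa^2)=K+O(K\xi).$$
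The same holds for $h$, so it remains to compare the numerators.

Move $x$ along the segment from $x_{v,h}^t$ to $x_{v,i}^t$, parameterized by $[0,1]$. Let $\mu_x$ be the distribution on sets $a\ni w$ that is proportional to the terms of $\Phi(x)$. The derivative of $\ln\Phi$ along the segment is $\mathbb E_{a\sim\mu_x}F(a)$, where
$$F(a)=\sum_{u\notin a\cup\{v\}}\big(\kappa(i,\sigma_u)-\kappa(h,\sigma_u)\big)\,\rho_u^t(N(u),v)\,\rho_v^t(a,u).$$
By (6), each summand has absolute value at most $3\bar\kappa$. Also by (6), adding a node to $a$ multiplies its $\mu_x$-weight by at most $3\bar\kappa$. Hence
$$\mu_x(|a|>m)\le\binom nm(3\bar\kappa)^m\le\frac1n,$$
and such sets contribute at most $3\bar\kappa$ to the derivative.

Now let $|a|\le m$. Changing the range of summation to $u\notin N[v]$ changes $F(a)$ by at most $6m\bar\kappa\le\xi$. Substitute $\rho_v^t(a,u)=\sum_{s=0}^tg_{s,v,a}(u)$ and group the nodes by label:
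$$F(a)=\sum_\ell(\Delta_{i,\ell}-\Delta_{h,\ell})\sum_{s=0}^t\big(T_{v,a}^{s,t}(\ell)-T_{v,a}^{s,t}(h)\big)+O(\xi).$$
Subtracting $T_{v,a}^{s,t}(h)$ is allowed because the coefficients $\Delta_{i,\ell}-\Delta_{h,\ell}$ sum to zero by (4). Their absolute values sum to at most $2K$, and they vanish outside $\mathcal H_{t-1}$.

For $s=0$, items 1 and 2 give $T_{v,a}^{0,t}(\ell)=1+O(\xi)$ for every $\ell$. For $1\le s\le t$ and $\ell\in\mathcal H_{t-1}\subseteq\mathcal H_{s-1}$, item 2 and (II$_{s-1}$) give
$$\big|T_{v,a}^{s,t}(\ell)-T_{v,a}^{s,t}(h)\big|\le\delta_{s,v}D_{s-1}+4\xi.$$
Integrating along the segment, we obtain
$$\Big|\ln\frac{Z_{vw}^t(i)}{Z_{vw}^t(h)}\Big|\le2K\sum_{s=1}^t\delta_{s,v}D_{s-1}+O(Kr\xi)\le z_v^t,$$
since $Kr\xi=o(\theta)$. $\square$

Let $P_{ij}^{uv}$ be the law of $(\sigma,G,\pi_r)$ conditioned on $\sigma_u=i$ and $\sigma_v=j$, when the edge $uv$ is forced to be present before the protocol runs.

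**Lemma 4.5.** *For all $u\ne v$ and $i,j,i',j'\in\mathcal H_r$, the laws of $\pi_r$ under $P_{ij}^{uv}$ and $P_{i'j'}^{uv}$ have total variation distance $O(n^{-1/4})$.*

*Proof.* Let $Y=(\sigma_{-u},G-u,\pi_r)$. The likelihood ratio of $Y$ under $P_{ij}^{uv}$ and $P_{i'j}^{uv}$ is $Z_{uv}^r(i)/Z_{uv}^r(i')$. Let $\mathcal B$ be the set of values of $Y$ at which the logarithm of this ratio exceeds $2n^{-1/4}$ in absolute value.

By Lemmas 4.3 and 4.4, $\mathcal B$ has probability at most $\exp(-n^{0.02})$ in the original experiment. Conditioning on two labels multiplies this by at most $n^{0.02}$. Forcing the edge $uv$ leaves $G-u$ unchanged, so by privacy it multiplies the probability by at most $e^\varepsilon$. Thus $\mathcal B$ has probability $o(n^{-1/4})$ under both laws, and their distance is $O(n^{-1/4})$.

The same argument, with $u$ and $v$ exchanged, replaces $j$ by $j'$. $\square$

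**Theorem 4.6.** *There is an absolute constant $c_0>0$ such that the following holds for all sufficiently large $n$. Let $\varepsilon\in(0,1]$, $\phi\ge1$, and $\zeta=\beta\ln n/\varepsilon$, where $\beta\ge1$ and $\phi\zeta\le n^{1/200}$. Suppose that a protocol with $r\ge1$ rounds returns $(\phi,\zeta)$-approximate core numbers with probability at least $2/3$ on every $n$-node graph.*

*(a) If it is $\varepsilon$-LEDP, then $r>c_0\ln n/\ln(2\phi\beta)$.*

*(b) If it is $\varepsilon$-transcript-LEDP, then $r>c_0\ln n/\ln(\phi\beta\ln n)$.*

*The same bounds hold for $(\phi,\zeta)$-approximate low out-degree orderings.*

*Proof.* Suppose that the relevant bound fails, so that the preceding lemmas apply. Averaging over the coordinator's coins, Lemma 4.5 also holds for the output of the protocol.

Since $\Delta\ge100\ln n$, Chernoff bounds give the following properties with probability $1-o(1)$. This is true in the original experiment and, when $*$ is present, under $P_{rr}^{uv}$ and $P_{**}^{uv}$.

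- Each node with a numerical label has at most $2\Delta$ neighbors whose label is at least its own.
- Each node with label $*$ has at least $K/2$ neighbors with label $*$.

No edge joins the two kinds of nodes. So nodes with numerical labels have core number at most $2\Delta$, and nodes with label $*$ have core number at least $K/2$.

*Core numbers.* Fix $u\ne v$. Under $P_{rr}^{uv}$, with probability at least $2/3-o(1)$,
$$\hat k(u)\le2\phi\Delta+\zeta\le3\phi\Delta.$$
Under $P_{**}^{uv}$, with probability at least $2/3-o(1)$,
$$\hat k(u)\ge K/2-\zeta\ge20\phi\Delta.$$
This contradicts Lemma 4.5.

*Orderings.* Here the label $*$ is absent, so the degeneracy is at most $2\Delta$ with probability $1-o(1)$. Let $X$ count the edges between $V_h$ and $V_r$. Let $X'$ count those whose endpoint in $V_h$ comes first in the output ordering $\prec$. Put $\omega=\Pr[\sigma_u=h,\ \sigma_v=r,\ uv\in E]$. Then
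$$\mathbb EX=2\omega\binom n2=(1+o(1))B\Delta\alpha_hn.$$
By Lemma 4.5,
$$\mathbb EX'=\omega\sum_{\{u,v\}}\Big(P_{hr}^{uv}[u\prec v]+P_{rh}^{uv}[v\prec u]\Big)\ge\Big(\frac12-o(1)\Big)\mathbb EX.$$

On the other hand, with probability at least $2/3-o(1)$, all out-degrees are at most $3\phi\Delta$ and $|V_h|=(1+o(1))\alpha_hn$. On this event,
$$X'\le3\phi\Delta|V_h|=(3/40+o(1))\,\mathbb EX.$$
By Chernoff bounds, $X/\mathbb EX\to1$ in probability. This ratio is nonnegative and has mean 1, so it also converges in $L^1$. Since $X'\le X$, the complementary event contributes at most $(1/3+o(1))\mathbb EX$ to $\mathbb EX'$. As $3/40+1/3<1/2$, we have a contradiction. $\square$

Theorems 3.6 and 4.6(a) together determine the round complexity.

**Corollary 4.7.** *Fix $\eta\in(0,1]$ and any sufficiently large constant $C$. Let $n^{-1/1000}\le\varepsilon\le1$ and $2+\eta\le\phi\le n^{1/1000}$. Under $\varepsilon$-LEDP, the optimal number of rounds for computing $(\phi,C\ln n/\varepsilon)$-approximate core numbers is $\Theta(\log n/\log\phi)$. The same holds for low out-degree orderings.*

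## 5 Conclusion

Under the privacy definition of Mundra et al., $(2+\eta)$-approximate core decomposition with optimal additive error takes $\Theta(\log n)$ rounds. The algorithm needs no secret state. Its ordering can replace the one used for triangle counting in [1], which lowers the out-degree bound there to $(2+\eta)d+O(\log n/\varepsilon)$ and the number of rounds to $O(\log n)$.

Two gaps remain. Under transcript-LEDP, our bounds match when $\phi\ge(\log n)^{\Omega(1)}$, but they differ by a factor of $\log\log n$ for constant $\phi$. Also, for constant $\phi$ and $\varepsilon$, Theorem 4.6 shows that a constant number of rounds forces additive error $n^{\Omega(1)}$, but we do not determine the exponent.

## References

[1] P. Mundra, C. Papamanthou, J. Shun, Q. C. Liu. Practical and accurate local edge differentially private graph algorithms. *PVLDB* 18(11), 2025. arXiv:2506.20828.

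[2] L. Dhulipala, Q. C. Liu, S. Raskhodnikova, J. Shi, J. Shun, S. Yu. Differential privacy from locally adjustable graph algorithms: $k$-core decomposition, low out-degree ordering, and densest subgraphs. *FOCS*, 2022.

[3] L. Dhulipala, G. Z. Li, Q. C. Liu. Near-optimal differentially private $k$-core decomposition. arXiv:2312.07706.

[4] M. Henzinger, A. R. Sricharan, L. Zhu. Tighter bounds for local differentially private core decomposition and densest subgraph. arXiv:2402.18020.

[5] L. Dhulipala, M. Henzinger, G. Z. Li, Q. C. Liu, A. R. Sricharan, L. Zhu. Near-optimal differentially private graph algorithms via the multidimensional AboveThreshold mechanism. *ESA*, 2025.

[6] X. Chen, P. Peng. The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038.

[7] L. Barenboim, M. Elkin. Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition. *Distributed Computing* 22, 2010.

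[8] M. Ghaffari, S. Lattanzi, S. Mitrović. Improved parallel algorithms for density-based network clustering. *ICML*, 2019.

[9] T.-H. H. Chan, M. Sozio, B. Sun. Distributed approximate $k$-core decomposition and min-max edge orientation: Breaking the diameter barrier. *Journal of Parallel and Distributed Computing* 147, 2021.

[10] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM Journal on Computing* 23(5), 1994.

[11] K. Ligett, S. Neel, A. Roth, B. Waggoner, Z. S. Wu. Accuracy first: Selecting a differential privacy level for accuracy-constrained ERM. *NeurIPS*, 2017.

[12] M. Mézard, A. Montanari. *Information, Physics, and Computation*. Oxford University Press, 2009.

[13] S. Chatterjee. Stein's method for concentration inequalities. *Probability Theory and Related Fields* 138, 2007.

[14] M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. *FOCS*, 2019.

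[15] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[16] F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[17] D. W. Matula, L. L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. *Journal of the ACM* 30(3), 1983.
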